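# A SHORT PROOF OF OPTIMAL CONDITIONING FOR QUASI-NEWTON METHODS WITHOUT PROJECTIONS

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of Lukšan's theorem on the optimally conditioned quasi-Newton update without projections, together with the criterion for positive definiteness on which it rests. The proof comes from two linear identities and uses no derivatives, no formula for the eigenvalues and no monotonicity of eigenvalues. Under the hypotheses of that theorem, Lukšan's parameter is optimal for matrices of order $n\ge 3$, and it is the only optimal parameter outside one degenerate case. The original statement needs a correction in that case and for $n=2$, and we determine all optimal parameters there as well.

## 1. INTRODUCTION

In [2] Lukšan removed the projection matrix from the quasi-Newton methods of Davidon [1]. Let $H$ be a symmetric positive definite matrix of order $n\ge2$ and let $d,y,u\in\mathbb R^n$. In the methods, $d$ is the step, $y$ is the change of the gradient and $u$ is an auxiliary vector; here they may be arbitrary. Put

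$$v=d-Hy,\qquad \alpha=u^Ty,\qquad \beta=v^Ty,$$

and assume throughout that $\beta\neq0$. The update without projections is

$$u^+=\beta u-\alpha v,\qquad H^+=H+\frac1\beta\left(vv^T-\varphi\,u^+(u^+)^T\right).\tag{1.1}$$

It satisfies $H^+y=d$ for every real $\varphi$. The main theorem of [2], Theorem 2.2, selects the $\varphi$ for which $H^+$ is positive definite and

$$M=H^{-1/2}H^+H^{-1/2}$$

has the least condition number $K(M)=\lambda_{\max}(M)/\lambda_{\min}(M)$. Theorem 2.1 of [2] describes the values of $\varphi$ that give a positive definite matrix.

This measure of conditioning is due to Davidon [1], who found for his own class that the optimum is either a particular rank-two update or the symmetric rank-one update. Related problems were solved by Oren and Spedicato [3], Schnabel [4] and Wolkowicz [6]. The proof in [2] follows the two nontrivial eigenvalues of $M$ as $\varphi$ varies. It establishes their monotonicity by implicit differentiation and then differentiates their explicit quotient twice.

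We bound $K(M)$ from below for all admissible $\varphi$ at once and read off the cases of equality. Section 2 contains the complete proof, with the theorems numbered as in [2]. Section 3 treats the exceptional cases, and Section 4 compares the argument with earlier work. No result of the cited papers is used in the proofs.

## 2. ANALYSIS OF THE UPDATE

We keep the notation of [2]:

$$\varepsilon=u^TH^{-1}u,\qquad \sigma=u^TH^{-1}v,\qquad \tau=v^TH^{-1}v,\qquad \delta=\tau+\beta,$$

$$A=\beta^2(\varepsilon\tau-\sigma^2),\quad B=\beta\delta(\varepsilon\tau-\sigma^2),\quad C=\delta^2(\varepsilon\tau-\sigma^2),\quad D=(\beta\sigma-\alpha\tau)^2.$$

Here $\tau>0$ because $\beta\ne0$, and $A,C,D\ge0$. If $\varepsilon\tau-\sigma^2=0$, then $u$ is a multiple of $v$ and $A=B=C=D=0$. Otherwise $A>0$. We also write

$$r=\frac\delta\beta=1+\frac\tau\beta,\qquad t=\frac{\varphi}{\beta\tau},$$

so that $B=rA$ and $C=rB$.

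We begin by writing $M$ in a convenient basis.

**Lemma 2.1.** In a suitable orthonormal basis, independent of $\varphi$, we have $M=\operatorname{diag}(N,I_{n-2})$, where

$$N=\begin{bmatrix} r-tD & -t\sqrt{AD}\\ -t\sqrt{AD} & 1-tA\end{bmatrix}.\tag{2.1}$$

**Proof.** Let $\tilde u=H^{-1/2}u$, $\tilde v=H^{-1/2}v$ and $w=\beta\tilde u-\alpha\tilde v$. Then $M=I+(\tilde v\tilde v^T-\varphi ww^T)/\beta$. The component of $w$ along $\tilde v$ has squared length $(\beta\sigma-\alpha\tau)^2/\tau=D/\tau$. The component orthogonal to $\tilde v$ equals that of $\beta\tilde u$, so it has squared length $\beta^2(\varepsilon-\sigma^2/\tau)=A/\tau$. Hence there is an orthonormal basis in which $\tilde v=\pm\sqrt\tau\,e_1$ and $w=(\sqrt D\,e_1+\sqrt A\,e_2)/\sqrt\tau$. This gives (2.1). $\square$

From now on the entries of $M$ refer to this basis. The trace and the determinant of $N$ are

$$p=1+r-t(A+D),\qquad q=r-t(B+D).\tag{2.2}$$

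Eliminating $t$ gives the first of our two identities:

$$(B+D)\,p=(A+D)\,q+(C+D).\tag{2.3}$$

**Theorem 2.1.** If $\varepsilon\tau-\sigma^2=0$, then the matrix $H^+$ in (1.1) is positive definite exactly when $\beta\delta>0$. If $\varepsilon\tau-\sigma^2>0$, it is positive definite exactly when $B+D>0$ and $q>0$.

**Proof.** By Lemma 2.1, $H^+$ is positive definite if and only if $N$ is, that is, if and only if $p>0$ and $q>0$. In the first case $N=\operatorname{diag}(\delta/\beta,1)$. In the second case $A>0$, so $q>0$ makes the right side of (2.3) positive, and then $p$ and $B+D$ have the same sign. $\square$

Call $\varphi$ *admissible* if $H^+$ is positive definite. Call it *optimal* if it is admissible and minimizes $K(M)$ among the admissible values. If $B+D>0$, then $A>0$, and we can define

$$\varphi^*=\frac{\tau^2(D-B)}{(A+D)(B+D)}.$$

**Theorem 2.2.** Let $n\ge3$ and $B+D>0$. Then

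$$\varphi=\max(0,\varphi^*)$$

is optimal. If $D>0$, it is the only optimal value. If $D=0$, the optimal values form the interval $[\varphi^*,0]$.

**Proof.** (a) Let $D>B$. Then $D>0$, and so $C+D>0$. For every admissible $\varphi$, identity (2.3) and the inequality between the arithmetic and geometric means give

$$\sqrt{K(N)}+\frac1{\sqrt{K(N)}}=\frac p{\sqrt q}=\frac{(A+D)\sqrt q+(C+D)/\sqrt q}{B+D}\ \ge\ \frac{2\sqrt{(A+D)(C+D)}}{B+D}.\tag{2.4}$$

Equality holds exactly when $(A+D)q=C+D$. By (2.2) this equation reads $t(A+D)(B+D)=(r-1)(D-B)$, that is, $\varphi=\varphi^*$. It implies $q>0$, so $\varphi^*$ is admissible by Theorem 2.1. The left side of (2.4) is strictly increasing in $K(N)\ge1$. Hence $\varphi^*$ is the unique minimizer of $K(N)$.

For every admissible $\varphi$ we have $K(M)\ge K(N)$. At $\varphi=\varphi^*>0$ we have $\det(N-I)=-\varphi A/\beta^2<0$, so $1$ lies between the eigenvalues of $N$ and $K(M)=K(N)$. Thus $\varphi^*$ is also the unique minimizer of $K(M)$.

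(b) Let $D\le B$. Then $B>0$ and $r=B/A>0$. The diagonal entries $M_{11}=r-tD$, $M_{22}=1-tA$ and $M_{33}=1$ satisfy our second identity,

$$\frac{M_{11}}r=\frac DB\,M_{22}+\left(1-\frac DB\right)M_{33},\tag{2.5}$$

whose right side is a convex combination. The interval $[\lambda_{\min}(M),\lambda_{\max}(M)]$ contains every diagonal entry of $M$, so it contains both $M_{11}$ and $M_{11}/r$. Hence for every admissible $\varphi$,

$$K(M)\ge\max(r,1/r).\tag{2.6}$$

The value $\varphi=0$ gives $M=\operatorname{diag}(r,1,\dots,1)$. It is therefore admissible and attains this bound.

Equality in (2.6) forces $M_{11}$ to be an endpoint of the interval. Then $M-M_{11}I$ is semidefinite with first diagonal entry zero, so $M_{12}=-t\sqrt{AD}=0$. If $D>0$, this gives $\varphi=0$. If $D=0$, then $M=\operatorname{diag}(r,1-tA,1,\dots,1)$. This matrix is optimal exactly when $1-tA$ lies between $1$ and $r$, that is, when $\varphi^*=-\tau^2/A\le\varphi\le0$. $\square$

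## 3. THE EXCEPTIONAL CASES

Theorem 2.2 of [2] places no restriction on $n$. Its proof takes the condition number to be

$$\widehat K=\frac{\max(1,\lambda_{\max}(N))}{\min(1,\lambda_{\min}(N))}.$$

This equals $K(M)$ for $n\ge3$. For $n=2$ the two quantities can differ, and the argument above covers both.

**Theorem 3.1.** Let $n=2$ and $B+D>0$. Then all conclusions of Theorem 2.2 hold with $\widehat K$ in place of $K(M)$. For $K(M)$ itself, the only optimal value is $\varphi^*$, whatever its sign.

**Proof.** Since $\widehat K=K(\operatorname{diag}(N,1))$, the proof of Theorem 2.2 applied to $\operatorname{diag}(N,1)$ gives the first assertion. For the second, $M=N$. The first paragraph of part (a) used $D>B$ only to obtain $C+D>0$. This inequality already follows from $B+D>0$, because $B^2=AC$. $\square$

One example shows that neither exception can be dropped. Take $H=I$, $y=e_1$, $d=2e_1$ and $u=e_2$. Then $A=1$, $B=2$, $D=0$, $\varphi^*=-1$ and $N=\operatorname{diag}(2,1-\varphi)$.

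- For $n\ge3$, every $\varphi\in[-1,0]$ gives the minimum $K(M)=2$. So the uniqueness asserted in [2] fails when $D=0$.
- For $n=2$, the value $\varphi=-1$ gives $K(M)=1$, while $\max(0,\varphi^*)=0$ gives $K(M)=2$.

Theorems 2.2 and 3.1 therefore prove the statement of [2] in every case in which it is true, and they give the exact answer in the remaining cases.

## 4. THE RELATION TO EARLIER PROOFS

Several ingredients are known. Identity (2.3) appears in [2], where it settles one of three cases in the proof of Theorem 2.1 and is not used for conditioning. The passage from the quotient of the eigenvalues to $p/\sqrt q$, and the test for $1$ to lie between them, also appear there.

The bound (2.4) is classical as well. By [2, Lemma 5.1], the numbers $A+D$, $B+D$, $C+D$ are proportional to Davidon's scalars $a$, $b$, $c$. In those terms (2.4) is an instance of the Kantorovich inequality, which bounds the condition number of a positive definite matrix from below by the angle through which it turns a vector. See [6] and [5, Theorem 3.6] for this bound in the setting of variable metric methods. We claim no novelty for (2.4) or for the use of the inequality between the means.

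The step we have not seen elsewhere is (2.5). It proves that the rank-one update is optimal by inspecting three diagonal entries, without first minimizing $K(N)$ and without separating the signs of $\beta$ or $\varphi$. It also explains the threshold in the theorem: the weights in (2.5) are nonnegative precisely when $D\le B$.

Table 1 compares the individual steps.

**Table 1.**

| Step | Proof in [2] | Present proof |
|---|---|---|
| Trace and determinant | Expansion of a determinant equation in the basis $u,v$ | Read from (2.1) |
| Monotonicity of the eigenvalues | Implicit differentiation and a polynomial inequality | Not needed |
| Positive definiteness | Three cases, one using monotonicity and extreme values of $\varphi$ | Signs in (2.3) |
| Optimum for $D>B$ | Explicit roots, first and second derivatives | (2.3) and the inequality between the means |
| Optimum for $D\le B$ | The preceding minimization and monotonicity | Convex combination (2.5) |

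One could instead try to transfer Davidon's theorem by a change of parameter. That would leave the minimization inside the cited theorem. It would also require a new derivation of the change of parameter, since [2, Theorem 5.1] obtains it from Theorem 2.2.

## 5. CONCLUSION

Positive definiteness and optimal conditioning of the update (1.1) follow from the identities (2.3) and (2.5), whose coefficients do not depend on $\varphi$. The only further tools are the inequality between the means of two numbers and elementary facts about symmetric matrices. For $B+D>0$, the cases of equality give the full set of optimal parameters, including the cases $D=0$ and $n=2$.
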